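# Sharp worst-case bounds for run, target and rate strategies with infinitely many Bernoulli arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ trials allocated among infinitely many Bernoulli arms with a known prior $F$, assuming only that 1 is in the support of $F$ and is not an atom. Suppose that an arm may be left only when its number of failures reaches one of $j$ prescribed values. With the best values and the best strategy, the expected failure proportion is at most $(1+o(1))\sqrt{(\ln_j n)/2}$ times the optimum, where $\ln_j$ is the $j$-fold logarithm. If one of the values must be 1, as in run and two-target strategies, the factor is asymptotically $\ln_j n/\ln_{j+1}n$. Each factor is attained, along a sequence of horizons, by a fixed prior with a monotone density. Asymptotic optimality for every such $F$ requires $\ln^*n-O(1)$ values, and this many suffice. In contrast, the best $\alpha$-rate strategy is asymptotically within a factor $4/3$ of the optimum for every such $F$, and $4/3$ cannot be lowered.

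## 1. Introduction.

A decision maker has $n$ trials and an unlimited supply of Bernoulli arms, whose success probabilities are drawn independently from a distribution $F$. Both $n$ and $F$ are known. A strategy selects each arm, possibly at random, in the light of earlier results. Let $v_n$ be the least expected failure proportion over all strategies. We assume throughout that

$$F(p)<1\ \text{ for all }p<1,\qquad F(1-)=1. \tag{1}$$

Berry, Chen, Zame, Heath and Shepp (1997) proposed run and learning strategies for this problem. For uniform $F$, their nonrecalling $\sqrt n$-run strategy achieves $2/\sqrt n$, which they suspected to be best. They adapted their strategies to general $F$ and reported good performance for five beta priors. They set aside the $\alpha$-rate strategy, which drops an arm once its observed failure rate exceeds $\alpha$, because it does badly for fixed $\alpha>0$.

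Bonald and Proutière (2013) obtained $v_n\sim\sqrt{2/n}$ in the uniform case with a two-target algorithm, which tests an arm at its first failure and again at its $m$th. Their result extends to densities that behave like a power of $1-p$ near 1. Under the same kind of assumption, Chan and Hu (2018) proved the optimality of a confidence bound procedure for more general rewards. We ask how far the simple strategies can be trusted without this regularity.

Let $K$ be a set of positive integers. A strategy has *review points* $K$ if it leaves an arm only immediately after that arm's $k$th failure, for some $k\in K$. It is otherwise unrestricted: it may use the whole history, and it may recall old arms. The run and learning strategies have $K=\{1\}$, the $k$-failure strategy has $K=\{k\}$, and the two-target algorithm has $K=\{1,m\}$.

Let $v_{n,j}$ be the least expected failure proportion with at most $j$ review points. Let $w_{n,j}$ be the same quantity when one of these points must be 1. Let $r_n$ be the infimum over $\alpha$-rate strategies. The review points, $\alpha$ and all other choices may depend on $n$ and $F$. We find the following worst-case factors.

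| Class | Ratio | Factor |
|---|---|---|
| Review point 1 only (includes run and learning) | $w_{n,1}/v_n$ | $\ln n/\ln\ln n$ |
| Review points 1 and one other (includes two-target) | $w_{n,2}/v_n$ | $\ln\ln n/\ln\ln\ln n$ |
| $j$ review points, including 1 | $w_{n,j}/v_n$ | $\ln_j n/\ln_{j+1}n$ |
| Any $j$ review points | $v_{n,j}/v_n$ | $\sqrt{(\ln_j n)/2}$ |
| $\alpha$-rate | $r_n/v_n$ | $4/3$ |

In each row, the upper limit of the ratio divided by the factor is at most 1 for every $F$ satisfying (1), and it equals 1 for some such $F$. Thus no tuning of the two-target algorithm, and no fixed number of further targets, stays within a constant factor of the optimum for all priors. The $\alpha$-rate strategies do.

The benchmark $\zeta_n$ used below is that of Chan and Hu, and our target strategies extend those of Bonald and Proutière. Stages whose sizes grow as a tower of exponentials, and a $\ln^*$ threshold, occur in the work of Agarwal, Agarwal, Assadi and Khanna (2017) on finding the best of finitely many coins in few rounds. Their restriction is on adaptivity, whereas our strategies see each outcome at once and pay for every failure.

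Section 2 shows that $2/\sqrt n$ is indeed best for uniform $F$ when $K=\{1\}$. Sections 3 and 4 give the upper and lower bounds for review points. Section 5 treats rate strategies.

## 2. Uniform distribution on (0, 1).

We begin with notation and an estimate that apply to any $F$. For a single arm, let $q=1-p$, let $N_t$ be the number of failures in its first $t$ uses, and let $T_k$ be the use on which its $k$th failure occurs. Thus $T_k>t$ exactly when $N_t<k$. We write $P_q,E_q$ when $q$ is given and $P,E$ when it is random. New arms are taken in numerical order. For a strategy, $R$ is the number of failures and $M$ is the number of arms tried.

A *target strategy* is given by integers $k_1<\dots<k_h$ and $t_1,\dots,t_h$. It replaces the current arm by a new one at its $k_i$th failure if $T_{k_i}\le t_i$. An arm that passes all $h$ tests is kept. Let $A_i$ be the event that an arm passes the first $i$ tests. Without a horizon, the expected number of arms tested would be $1/P(A_h)$. Counting failures during and after testing separately, Wald's identity gives

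$$ER\le\frac{k_1+\sum_{i<h}k_{i+1}P(A_i)+nE[q;A_h]}{P(A_h)}. \tag{2}$$

The case $h=k_1=1$ is the nonrecalling $t_1$-run strategy.

When $q$ is uniform on $(0,1)$, $N_t$ is uniform on $\{0,\dots,t\}$. Hence

$$\int_0^1P_q(T_k>t)\,dq=\min\Big\{1,\frac{k}{t+1}\Big\}. \tag{3}$$

**THEOREM 1.** *If $F$ is uniform on $(0,1)$, then $w_{n,1}\sim2/\sqrt n$.*

**PROOF.** The upper bound is Theorem 6 of Berry et al. (1997), and it also follows from (2) with $t_1=\lceil\sqrt n\rceil$.

For the lower bound, suppose that $K=\{1\}$ and $ER\le2\sqrt n$. Then $EM\le2\sqrt n+1$. An arm that is used after its first failure must be kept to the end. Let $\sigma$ be the number of trials before this happens, with $\sigma=n$ if it never does. By (3),

$$E\sigma\le EM\cdot E\min(T_1,n)=O(\sqrt n\ln n).$$

The posterior mean of $q$ at the first failure is $\hat q=2/(T_1+2)$, and (3) gives $E(c-\hat q)^+\sim c^2/4$ as $c\to0$. The kept arm has $\hat q\ge c-\sum_{i\le M}(c-\hat q_i)^+$. Therefore

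$$ER\ge EM-1+c(n-E\sigma)-n\,EM\cdot E(c-\hat q)^+.$$

With $c=(2-\varepsilon)/\sqrt n$, this is at least $(2-\varepsilon-o(1))\sqrt n$. □

## 3. Arbitrary prior distributions: upper bounds.

Define $\zeta=\zeta_n$ by

$$nE(\zeta-q)^+=1.$$

Then $n\zeta P(q\le\zeta)\ge1$. Assumption (1) implies that $\zeta\to0$ and $n\zeta\to\infty$. Write $\exp_j$ for the $j$-fold exponential, and let $\ln^*n$ be the least $j$ with $\exp_j(1)\ge n$.

We use the inequality of Harris (1960): two bounded decreasing functions of independent Bernoulli variables are nonnegatively correlated. We also use the Chernoff bounds, valid for $\theta\ge1$,

$$P_q(N_t<k)\le\theta^ke^{-(1-1/\theta)qt},\qquad P_q(N_t\ge k)\le\theta^{-k}e^{(\theta-1)qt}. \tag{4}$$

The next lemma reduces the design of a strategy to the choice of its first test. If very few arms pass a test, a much longer second test is affordable. If more arms pass, those that do are already good enough on average.

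**LEMMA 1.** *For each $\delta\in(0,1/5)$ there is an $L_0$ with the following property. Let $j\ge1$, $L\ge L_0$, $\exp_j(L)\ge n$ and $(1+2\delta)\zeta\le c\le1$. Suppose that positive integers $k\le L$ and $t$ satisfy*

(i) $nE[c-q;\ T_k>t,\ q\le\zeta]\ge(1+\delta)k$;

(ii) *either $P(T_k>t)<e^{-(1+2\delta)L}$, or $(q/c)P_q(T_k>t)\le e^{-(1+3\delta)L}$ for all $q\ge c$.*

*Then some target strategy with at most $j$ tests and $k_1=k$ has $ER\le(1+\delta)cn$.*

**PROOF.** Put $b_0=L$ and $b_i=e^{b_{i-1}}$. Then $b_j\ge n$, and $b_i\ge e^{L+i-1}$ for $i\ge1$. Take $(k_1,t_1)=(k,t)$ and

$$k_i=\lceil b_{i-1}^{1+\delta}\rceil,\qquad t_i=\Big\lceil\frac{k_i}{(1+\delta)\zeta}\Big\rceil,\qquad 2\le i\le j.$$

Below, "large $L$" depends only on $\delta$.

Let $q\le\zeta$ and $i\ge2$. By (4) with $\theta=1+\delta$,

$$P_q(T_{k_i}\le t_i)\le e^\delta\exp\Big\{-k_i\Big(\ln(1+\delta)-\frac{\delta}{1+\delta}\Big)\Big\}.$$

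These $k_i$ are distinct integers exceeding $e^L$, so the sum of the bounds tends to 0 as $L\to\infty$, uniformly in $j$. Harris's inequality and (i) now give, for large $L$,

$$nE[c-q;\ A_i,\ q\le\zeta]\ge k+\delta/2,\qquad 1\le i\le j. \tag{5}$$

In particular, $P(A_j)\ge1/n\ge1/b_j$. Hence there is a least $h\le j$ with $P(A_h)\ge b_h^{-1-2\delta}$. We use only the first $h$ tests. By the minimality of $h$, for large $L$,

$$\sum_{i<h}k_{i+1}P(A_i)\le2\sum_{i\ge1}b_i^{-\delta}\le\delta/2. \tag{6}$$

We claim that

$$(q/c)P_q(A_h)\le b_h^{-1-3\delta}\qquad\text{for }q\ge c. \tag{7}$$

If $h=1$, the first alternative in (ii) fails, and the second gives (7). If $h\ge2$, put $z=q/c$ and $\theta=(1+2\delta)/(1+\delta)$. Then $qt_h\ge z\theta k_h$, so (4) bounds the left side of (7) by

$$z\exp\{k_h(\ln\theta-(\theta-1)z)\}.$$

For large $L$ this decreases in $z\ge1$. At $z=1$ it is at most $e^{-2b_{h-1}}=b_h^{-2}$, because $k_h\ge b_{h-1}^{1+\delta}$. This proves (7).

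It follows that $E[q;A_h,q\ge c]\le c\,b_h^{-\delta}P(A_h)\le\delta cP(A_h)$ for large $L$. Consequently

$$E[(1+\delta)c-q;\ A_h]\ge E[c-q;\ A_h,\ q\le\zeta].$$

By (5) and (6), the numerator in (2) is at most $(1+\delta)cnP(A_h)$. □

We first use the lemma to identify $v_n$. For densities with power behavior near 1, the relation $v_n\sim\zeta_n$ is in Bonald and Proutière (2013) and Chan and Hu (2018).

**THEOREM 2.** *Under (1), $v_n\sim\zeta_n$. Moreover, $w_{n,j_n}\sim v_n$ whenever $j_n\ge1$ and $\ln^*n-j_n$ is bounded above.*

**PROOF.** Fix $\delta$ and a constant $L\ge L_0$ such that $\exp_{j_n}(L)\ge n$ for all $n$. Fix $t$ with $P(T_1>t)<e^{-2L}$. Take $k=1$ and $c=(1+2\delta)\zeta$. Since $c-q\ge(1+2\delta)(\zeta-q)$ and $(1-\zeta)^t\to1$, Lemma 1 applies for large $n$. As $\delta$ is arbitrary,

$$v_n\le w_{n,j_n}\le(1+o(1))\zeta_n.$$

For the reverse inequality, fix $\varepsilon\in(0,1)$ and put $c=(1-\varepsilon)\zeta$, so that $nE(c-q)^+\le1-\varepsilon$. Let $\tau$ be a nonrandomized stopping time for one arm, with $1\le\tau\le n$. Let $s$ be its value when all outcomes are successes. Then

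$$\min(T_1,s)\le\tau\le s+n\mathbf 1\{T_1\le s\}.$$

By Wald's identity, $E(N_\tau-c\tau)=E[(q-c)E_q\tau]$. This is at least

$$E\big[(1-c/q)^+\{1-(1-q)^s\}\big]-(1-\varepsilon)\min\{1,\ s(c+1/n)\}.$$

Choose $s_0$ with $E(1-q)^{s_0}<\varepsilon$. For large $n$, the first term exceeds $1-\varepsilon$ for all $s\ge s_0$. For $s<s_0$, the first term is at least $E(q-c)^+\to Eq>0$, while the second tends to 0. Thus $E(N_\tau-c\tau)\ge0$ for all $\tau$ once $n$ is large.

Now take any strategy. Given its randomization and the outcome sequences of all other arms, the number of uses of Arm $i$ is either 0 or such a stopping time. Summing over $i\le n$ gives $ER\ge cn$. □

**THEOREM 3.** *Assume (1). Let $j=j_n\ge1$, and let $n\to\infty$ through a set of integers on which $L=\ln_jn\to\infty$. Then*

$$\frac{v_{n,j}}{v_n}\le(1+o(1))\sqrt{L/2},\qquad \frac{w_{n,j}}{v_n}\le(1+o(1))\frac{L}{\ln L}.$$

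*Both bounds are achieved by target strategies.*

**PROOF.** Fix $\delta\in(0,1/5)$. Let $\rho=(1+6\delta)\sqrt{L/2}$ for the first bound and $\rho=(1+6\delta)L/\ln L$ for the second. Put $c=\rho\zeta$. By Theorem 2, it suffices to achieve $ER\le(1+\delta)cn$. This is trivial if $c>1$. Otherwise we apply Lemma 1 with

$$t=\lceil(1+5\delta)L/c\rceil,\qquad\text{so that}\qquad \zeta t\sim(1+5\delta)L/\rho.$$

For $q\ge c$ and large $L$, (4) with $\theta=1/\delta$ gives

$$(q/c)P_q(T_k>t)\le\delta^{-k}e^{-(1-\delta)(1+5\delta)L}.$$

Since $(1-\delta)(1+5\delta)>1+3\delta$, condition (ii) holds eventually for any $k=o(L)$. It remains to verify (i).

For the second bound take $k=1$. The left side of (i) is at least

$$(\rho-1)(1-\zeta)^t=(\rho-1)L^{-(1+5\delta)/(1+6\delta)+o(1)}\to\infty.$$

For the first bound let $\ell=\lceil\zeta t\rceil$, which is of order $\sqrt L$. We have

$$\sum_{k=1}^{\ell}P(T_k>t,\ q\le\zeta)=E[(\ell-N_t)^+;\ q\le\zeta]\ge tE(\zeta-q)^+=\frac tn.$$

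Hence some $k\le\ell$ satisfies $nP(T_k>t,q\le\zeta)\ge2tk/(\ell(\ell+1))$. For this $k$, the left side of (i) divided by $k$ is at least

$$\frac{2(\rho-1)\zeta t}{\ell(\ell+1)}\longrightarrow\frac{(1+6\delta)^2}{1+5\delta}>1+\delta.\qquad□$$

## 4. Arbitrary prior distributions: lower bounds.

Our examples hide rare good arms among far more numerous mediocre ones. We describe the arrangement for one horizon and then repeat it at infinitely many scales.

Fix $\varepsilon\in(0,1/10)$, $y\in(0,\varepsilon/2]$ and $\nu>0$. Let $\mu$ be a finite measure on $(0,1]$. Call $F$ a *$\mu$-trap at horizon $n$* if

- $P(q\ge y/\varepsilon)\ge1-\varepsilon$;
- $P(y\le q\le(1+\varepsilon)y)\ge\nu$;
- on $[0,y)$, the law of $q$ is $\mu$ plus a nonnegative remainder of mass at most $n^{-2}$.

An arm is *bad* if $q\ge y/\varepsilon$. It is *good* if it is drawn from the part of $\mu$ below $y$. Let $m=\mu((0,y))$, and let $H$ be the number of trials spent on good arms.

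**LEMMA 2.** *In a $\mu$-trap, suppose that all good arms have $q\ge z\ge0$, and that no arm is left before it has given $\kappa$ failures. Then*

$$ER\ge y(n-1)-\kappa+(1-2\varepsilon)\kappa EM-(y-z)EH. \tag{8}$$

**PROOF.** Let $R'$ count the failures on bad arms. Whether an arm is tried is independent of its parameter, and every arm tried, except the one in use at the end, gives at least $\kappa$ failures. Hence $ER'\ge\kappa((1-\varepsilon)EM-1)$, and

$$(1-\varepsilon)ER'\ge(1-2\varepsilon)\kappa EM-\kappa.$$

The remaining part, $\varepsilon ER'$, is at least $y$ times the expected number of trials on bad arms. Any other arm with $q\ge y$ contributes at least $y$ expected failures per trial, and a good arm contributes at least $z$. The expected number of trials on arms from the remainder is at most $n\cdot n\cdot n^{-2}=1$. Adding these contributions gives (8). □

**LEMMA 3.** *Suppose that for each $(\varepsilon,y,\nu)$ we are given measures $\mu_n$ for infinitely many $n$. Suppose that each has a density and has support bounded away from 0, and that their masses tend to 0. Then there is one $F$ with a density, satisfying (1), that is a $\mu_{n_s}$-trap at horizons $n_s\to\infty$, with parameters $(\varepsilon_s,y_s,\nu_s)$ and $\varepsilon_s\to0$. If all the $\mu_n$ have nondecreasing densities, then $F$ has a monotone density.*

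**PROOF.** Fix $\varepsilon_s\downarrow0$ in $(0,1/10)$ and put $n_0=1$. At stage $s$, choose $y_s\le\varepsilon_s/2$ so that all the mass placed at earlier stages lies in $[y_s/\varepsilon_s,1]$. Put

$$d_s=2^{-s-1}\min(\varepsilon_s,n_{s-1}^{-2}),\qquad \nu_s=d_s\varepsilon_sy_s.$$

Choose $n_s>n_{s-1}$ so that the corresponding $\mu_{n_s}$ has mass at most $d_s$. Add to the law of $q$ both $\mu_{n_s}$ and the constant density $d_s$ on $[y_s,1]$. After all stages, spread the unused mass uniformly on $[1/2,1]$.

The stages from $s$ onward have total mass at most $\varepsilon_s$, and those after $s$ have total mass at most $n_s^{-2}$. The three trap conditions follow. Assumption (1) holds because there is a density and $y_s\to0$. Finally, a sum of nondecreasing densities is nondecreasing. □

**THEOREM 4.** *Let $j=j_n$ and $L=\ln_jn\to\infty$ be as in Theorem 3. There are priors $F$ and $F'$, independent of $n$, satisfying (1) and having monotone densities, such that*

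$$\limsup\frac{v_{n,j}}{v_n\sqrt{L/2}}=1\ \text{ under }F,\qquad \limsup\frac{w_{n,j}}{v_nL/\ln L}=1\ \text{ under }F'.$$

**PROOF.** Fix $(\varepsilon,y,\nu)$. All $O$ and $o$ terms below are uniform over traps and strategies. For the first and second assertions, respectively, take

$$u=\varepsilon,\quad \rho=\sqrt{(1-8\varepsilon)L/2};\qquad\qquad u=1-\varepsilon,\quad \rho=(1-8\varepsilon)L/\ln L.$$

In both cases $\rho\to\infty$, $\rho=o(L)$ and $L\le\ln n$. Put $x=y/\rho$, and let $\mu_n$ have the constant density

$$D=\frac{2}{n(1-u)^2x^2}\quad\text{on }[ux,1].$$

Its mass is $O(\rho^2/n)$. Since $n\int(x-q)^+d\mu_n=1$, every $\mu_n$-trap has $\zeta_n\le x$.

We shall show that in every $\mu_n$-trap, every strategy of the relevant class has

$$ER\ge yn-o(n). \tag{9}$$

Then $ER/n\ge(1-\varepsilon)\rho\zeta_n$ for all large $n$. Lemma 3, applied to these $n$, and Theorem 2 show that the upper limits are at least 1. Theorem 3 gives equality.

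If there is no review point below $L^2$, use (8) with $\kappa=L^2$. Since $EH\le nmEM=o(L^2)EM$, we obtain (9). Otherwise, list the review points below $n$ as $k_1<\dots<k_h$, where $h\le j$, and put $k_{h+1}=n$. We use (8) with $\kappa=k_1<L^2$.

*Step 1: finding a large gap between review points.* For large $L$, one of the following holds:

(A) $\ln k_2\ge(1-\varepsilon)L$;

(B) $\ln k_{i+1}\ge L^2k_i$ for some $2\le i\le h$.

Suppose that both fail, and put $a_i=2L^2k_i$. Then $a_2\le e^L$, and $a_{i+1}\le a_ie^{a_i/2}\le e^{a_i}$ for $2\le i\le h$. Therefore $2L^2n=a_{h+1}\le\exp_h(L)\le n$, which is impossible.

Let $\lambda=(1+2\varepsilon)y$. Since $y\le\varepsilon/2$, we have $1-(1+\varepsilon)y\ge e^{-\lambda}$. Define

$$(k,k',t)=\begin{cases}\big(k_1,\ k_2,\ \lfloor(1-2\varepsilon)L/\lambda\rfloor\big)&\text{in case (A)},\\[2pt] \big(k_i,\ k_{i+1},\ \lfloor L^2k_i/(2\lambda)\rfloor\big)&\text{in case (B)}.\end{cases}$$

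In either case,

$$e^{\lambda t}\le e^{-\varepsilon L}k',\qquad t=O(\ln n). \tag{10}$$

*Step 2: bounding the time on good arms.* Call an arm *promoted* if it is used after its $k$th failure. A promoted arm cannot be left before its $k'$th failure. Hence at most $1+n/k'\le2n/k'$ arms are promoted.

Consider a string of at most $t$ outcomes that ends with its $k$th failure. The probability that an arm is good and begins with this string is at most $my^k$. The probability that an arm begins with this string is at least $\nu y^ke^{-\lambda t}$, by the second trap condition. Given the string, promotion depends only on the other arms and the randomization, so it is independent of the arm's parameter. Summing over strings and arms, the expected number of promoted good arms with $T_k\le t$ is at most

$$\frac m\nu e^{\lambda t}\,\frac{2n}{k'}=O(\rho^2e^{-\varepsilon L})=o(1),$$

by (10). These arms contribute $o(n)$ to $EH$.

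The good arms with $T_k\le t$ that are not promoted contribute at most $tmn=o(n)$. Each other good arm is used at most $n$ times. Whether an arm is tried is independent of its parameter and outcome sequence, so

$$yEH\le\gamma EM+o(n),\qquad\text{where}\quad\gamma=ynD\int_{ux}^1P_q(T_k>t)\,dq.$$

In view of (8), inequality (9) follows once $\gamma\le(1-2\varepsilon)k_1$.

*Step 3: estimating $\gamma$.* By (3),

$$\gamma\le\frac{2\rho^2k}{(1-u)^2y(t+1)}.$$

In case (B) this is $O(\rho^2/L^2)=o(1)$. In case (A), for the first assertion, it gives

$$\gamma\le\frac{(1-8\varepsilon)(1+2\varepsilon)}{(1-\varepsilon)^2(1-2\varepsilon)}\,k_1\le(1-2\varepsilon)k_1.$$

In case (A), for the second assertion, we have $k=k_1=1$ and

$$ux(t+1)\ge\frac{(1-\varepsilon)(1-2\varepsilon)L}{(1+2\varepsilon)\rho}\ge\ln L.$$

Thus $\gamma=ynD(1-ux)^{t+1}/(t+1)=O(\rho^2/L^2)=o(1)$. □

These results determine how many review points are needed. They also show that a number which guarantees a bounded loss for every prior already guarantees no loss.

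**COROLLARY 1.** *For positive integers $j_n$, the following are equivalent.*

(a) *$\ln^*n-j_n$ is bounded above.*

(b) *$w_{n,j_n}/v_n\to1$ for every $F$ satisfying (1).*

(c) *$v_{n,j_n}/v_n$ is bounded for every $F$ satisfying (1).*

**PROOF.** Theorem 2 shows that (a) implies (b), and (b) plainly implies (c). If (a) fails, then $\ln_{j_n}n\to\infty$ along a subsequence, and Theorem 4 shows that (c) fails. □

## 5. Rate strategies.

The $\alpha$-rate strategy replaces an arm by a new one at time

$$\tau=\min\{t:N_t>\alpha t\}.$$

It has only one parameter, but it reviews the arm at every failure.

The ballot theorem [Takács (1967)] says that, for independent and identically distributed nonnegative integer variables with mean $g$, the $t$th partial sum is less than $t$ for all $t\ge1$ with probability $(1-g)^+$. Suppose that $1/\alpha$ is an integer greater than 1, and apply this to the sums $N_t/\alpha$. The event in question occurs exactly when the first outcome is a success and the rest of the sequence has $\tau=\infty$. Therefore

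$$P_q(\tau=\infty)=\frac{(1-q/\alpha)^+}{1-q},\qquad q<1. \tag{11}$$

**LEMMA 4.** *Let $1/\alpha$ be an integer greater than 1, and put $a=P(\tau=\infty)$. The $\alpha$-rate strategy satisfies*

$$ER\le\alpha n+1/a. \tag{12}$$

*If also $\alpha\to0$, $n\alpha\to\infty$ and $n\alpha P(q\le(1+\varepsilon)\alpha)=O(1)$ for some fixed $\varepsilon>0$, then*

$$ER\le\frac{1+o(1)+nE[q;\tau=\infty]}{a}. \tag{13}$$

**PROOF.** We have $N_t\le\alpha t+1$ for $t\le\tau$, and $EM\le1/a$. This gives (12).

Put $W=E[\min(\tau,n);\tau<\infty]$. The arms with $\tau<\infty$ contribute at most $(1+\alpha W)/a$ to $ER$. The first arm with $\tau=\infty$ contributes at most $E[N_n\mid\tau=\infty]$. By Harris's inequality, applied for each $q$, this is at most $nE[q\mid\tau=\infty]$. It remains to show that $\alpha W\to0$.

For $q>(1+\varepsilon)\alpha$, Wald's identity gives

$$\alpha E_q\min(\tau,n)\le\frac{\alpha}{q-\alpha}\le\frac1\varepsilon.$$

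By bounded convergence, these values of $q$ contribute $o(1)$ to $\alpha W$.

For the other values, it suffices to prove that $E_q[\min(\tau,n);\tau<\infty]=o(n)$ uniformly in $q$. Fix $\eta\in(0,1)$ and let $\ell=\lceil\eta n\rceil$. If $q\le(1-\eta)\alpha$, the maximal inequality for the reverse martingale $N_t/t$ gives

$$P_q(\ell<\tau<\infty)\le P_q\Big(\sup_{t\ge\ell}|N_t/t-q|\ge\eta\alpha\Big)\le\frac1{\eta^2\ell\alpha}=o(1).$$

For larger $q$, monotonicity, this bound and (11) give

$$P_q(\tau>\ell)\le P_{(1-\eta)\alpha}(\tau>\ell)\le2\eta+o(1).$$

The expectation is thus at most $(3\eta+o(1))n$ for all $q$, and $\eta$ is arbitrary. □

**THEOREM 5.** *For every $F$ satisfying (1), $\limsup r_n/v_n\le4/3$.*

**PROOF.** Let $\alpha$ be the smallest reciprocal of an integer with $\alpha\ge4\zeta/3$. By Theorem 2, $\alpha\sim4v_n/3$. Fix $\varepsilon>0$ and divide the horizons into two classes.

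First suppose that $n\alpha P(q\le(1+\varepsilon)\alpha)>\varepsilon^{-2}$. Use as the rate the smallest reciprocal of an integer that is at least $(1+2\varepsilon)\alpha$. For this rate, (11) gives $1/a\le\varepsilon(1+2\varepsilon)n\alpha$. By (12),

$$r_n\le\{(1+\varepsilon)(1+2\varepsilon)+o(1)\}\alpha.$$

For the remaining horizons, use the rate $\alpha$, to which (13) applies. For $q\le\zeta$,

$$(\alpha-q)^2\ge4(\alpha-\zeta)(\zeta-q)\ge\alpha(\zeta-q).$$

By (11), therefore,

$$nE[\alpha-q;\ \tau=\infty]\ge nE(\zeta-q)^+=1.$$

This implies both $1+nE[q;\tau=\infty]\le n\alpha a$ and $1/a\le n\alpha$. Hence (13) gives $r_n\le(1+o(1))\alpha$. Let $\varepsilon\to0$. □

**THEOREM 6.** *There is an $F$ with a density, satisfying (1), for which $\limsup r_n/v_n=4/3$.*

**PROOF.** Fix $(\varepsilon,y,\nu)$ as in Section 4. Put $x=y/2$ and $z=(1-\varepsilon)x$. Let $\mu_n$ be uniform on $[z,x]$, with mass $m=2(1-8\varepsilon)/(nx)$. In every $\mu_n$-trap,

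$$\zeta_n\le x+\frac1{nm}=\frac y2\Big(1+\frac1{2(1-8\varepsilon)}\Big). \tag{14}$$

Because $y\le\varepsilon/2$, the interval $[(1+2\varepsilon)y,(1+3\varepsilon)y]$ contains the reciprocal $\alpha_0$ of an integer. We apply (8) with $\kappa=1$.

If $\alpha\ge\alpha_0$, then by (11) and monotonicity, an arm with $q\le(1+\varepsilon)y$ is kept forever with probability at least $\varepsilon/2$. Thus $EM\le2/(\varepsilon\nu)$, and $EH\le nmEM=O(1)$.

If $\alpha<\alpha_0$, the time spent on a good arm is stochastically at most $\min(\tau,n)$ for the rate $\alpha_0$ and $q=z$. Hence $EH\le nm(\pi+o(1))EM$, where (11) gives

$$\pi=\frac{1-z/\alpha_0}{1-z}\le\frac{1+4\varepsilon}{2(1-\varepsilon)}.$$

Moreover,

$$(y-z)nm\pi\le\frac{(1+\varepsilon)(1-8\varepsilon)(1+4\varepsilon)}{1-\varepsilon}<1-2\varepsilon.$$

In both cases (8) gives $ER\ge yn-O(1)$, uniformly in $\alpha$ and over traps. So $r_n\ge(1-\varepsilon)y$ for all large $n$. Apply Lemma 3 to these $n$. By (14) and Theorem 2, the resulting prior has $\limsup r_n/v_n\ge4/3$. Theorem 5 gives equality. □

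**REMARK.** For uniform $F$, take $\alpha\sim\sqrt{6/n}$ with $1/\alpha$ an integer. Then (11) and (13) give $r_n\le(1+o(1))\sqrt{8/(3n)}$, or about $1.63/\sqrt n$. By Theorem 1, this is asymptotically better than every strategy whose only review point is 1.

**REMARK.** The priors in Theorems 4 and 6 produce their losses along sparse sequences of horizons. We do not claim that one prior produces them at every large $n$.
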